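# Well-Posedness and Porosity for Lipschitz Symmetries of Objective Functions: The Sharp Constant 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski proved that, outside a σ-porous set, a minimization problem invariant under a continuous involution of a complete metric space is well-posed and has at most two solutions. We determine how far the symmetry can be distorted. We consider possibly nonlinear $L$-Lipschitz involutions of the space of objective functions which commute with the addition of constants and, in the lower semi-continuous case, preserve continuity of bounded perturbations. If $L<5/3$, then outside a σ-porous set every fixed function gives a well-posed problem with at most two solutions. This fails for $L=5/3$. For linear or continuously differentiable involutions with $L<3$, the conclusion holds with the exact bound $\lfloor 4/(3-L)\rfloor$ in place of two. For $L=3$ generic existence can fail. For every $L>3$ generic well-posedness can hold while the exceptional set is not σ-porous.

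**Keywords:** Banach–Stone theorem; complete metric space; Lipschitz involution; porous set; well-posed problem

**MSC:** 49J27; 90C31; 46E15

## 1. Introduction

We consider the problem
$$f(x)\to\min,\quad x\in X,$$
where $X$ is a complete metric space and $f$ is lower semi-continuous and bounded from below. Without compactness a solution need not exist. Nevertheless, a generic problem of this kind is well-posed [1], and the ill-posed problems form a σ-porous set [2].

Motivated by crystallography [3], Zaslavski studied functions satisfying $f\circ T=f$, where $T$ is a continuous involution of $X$. He showed in [4] that the minimizers of a generic such function form one pair $\{x,T(x)\}$, and in [5] that well-posedness holds outside a σ-porous set. See [6] for further symmetric problems and [7] for variational principles invariant under compact groups. In these works the symmetry is induced by mappings of the underlying space.

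The functions in [5] are the fixed points of $f\mapsto f\circ T$. This mapping is an isometric involution of the space of objective functions, and it commutes with the addition of constants. We replace "isometric" by "$L$-Lipschitz" and ask how large $L$ must be for the conclusions of [5] to fail. The symmetry may now be nonlinear and nonlocal, and no mapping of $X$ is given.

We prove that the threshold for well-posedness with at most two solutions is exactly $5/3$. Among smooth symmetries, forcing $k\ge2$ solutions requires exactly $L\ge 3-4/k$, and the threshold for generic existence is $3$. Among smooth symmetries, $3$ is also the threshold beyond which a generic result like that of [4] need not have a porous version like that of [5]. We do not decide whether generic existence always holds for nonsmooth symmetries with $5/3\le L<3$.

The main step is to recover an involution of the underlying space from the symmetry. Results of this type begin with Amir [8] and Cambern [9]. Nonlinear versions are due to Jarosz [10], Dutrieux and Kalton [11], Górak [12], and Galego and Porto da Silva [13]. The last of these covers bi-Lipschitz constants below $\sqrt2$, which is optimal for general mappings by Cohen's example [14]. For mappings which commute with constants we reach $5/3$, and this is again optimal (Remark 1). The use of peak functions to define a multivalued point mapping comes from this literature; see [10,12]. The porosity arguments follow the scheme of [2,5].

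## 2. The Main Results

A subset $E$ of a metric space $(Y,d)$ is *porous* if there are $\alpha\in(0,1]$ and $r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ disjoint from $E$. A countable union of porous sets is *σ-porous*.

Let $(X,\rho)$ be a nonempty complete metric space. As in [5], $\mathcal M_l$ consists of the lower semi-continuous functions $X\to\mathbb R\cup\{\infty\}$ which are bounded from below and somewhere finite. Its finite continuous members form $\mathcal M_c$, and its bounded continuous members form the Banach space $C_b(X)$ with the supremum norm. We use the complete metric $d$ given by
$$\tilde d(f,g)=\sup_{x\in X}|f(x)-g(x)|,\qquad d=\tilde d/(1+\tilde d),$$
where $|\infty-\infty|=0$, and $d=1$ if $\tilde d=\infty$. For $\delta\ge0$ put
$$Z(f,\delta)=\{x\in X:\ f(x)\le\inf(f)+\delta\}.$$

We call $f\in\mathcal M_l$ *well-posed* if its set of minimizers $Z(f,0)$ is nonempty and finite, and for every $\epsilon>0$ there is $\delta>0$ such that
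$$|g(z)-\inf(f)|\le\epsilon,\qquad \rho(z,Z(f,0))\le\epsilon$$
whenever $g\in\mathcal M_l$, $\tilde d(f,g)\le\delta$ and $z\in Z(g,\delta)$.

Let $\mathcal M$ be one of $\mathcal M_l$, $\mathcal M_c$, $C_b(X)$, and let $L\ge1$. An *$L$-symmetry* of $\mathcal M$ is a mapping $S:\mathcal M\to\mathcal M$ such that for all $f,g\in\mathcal M$ and $c\in\mathbb R$:

(S1) $S(S(f))=f$;

(S2) $S(f+c)=S(f)+c$;

(S3) $\tilde d(S(f),S(g))\le L\tilde d(f,g)$;

(S4) $S(f+C_b(X))\subset S(f)+C_b(X)$.

Property (S4) follows from (S3) unless $\mathcal M=\mathcal M_l$. Property (S2) excludes mappings such as $f\mapsto-f$, which fixes only zero. Throughout, we set
$$\theta=(L-1)/2,\qquad \mathcal A=\{f\in\mathcal M:\ S(f)=f\}.$$
The space $(\mathcal A,d)$ is complete.

For example, let $T$ be a continuous involution of $X$. Let $G:C_b(X)\to C_b(X)$ be Lipschitz with constant $\lambda<1$ and satisfy $G(f+c)=G(f)$. Then
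$$S(f)=(I+G)^{-1}\big((f+G(f))\circ T\big)$$
is a $(1+\lambda)/(1-\lambda)$-symmetry. Here $\mathcal A$ consists of the functions which become $T$-invariant after the correction $G$.

For $f\in\mathcal A$ let $X_f$ be the closure of $\{f<\infty\}$. For $u\in C_b(X_f)$ we regard $f+u$ as infinite outside $X_f$. By Tietze's theorem $f+u\in f+C_b(X)$, and clearly $\tilde d(f+u,f+v)=\|u-v\|$. Hence
$$S(f+u)=f+S_f(u)$$
defines an $L$-symmetry $S_f$ of $C_b(X_f)$ with $S_f(0)=0$. We call $S$ *smooth* if, for every $f\in\mathcal A$, the mapping $S_f$ is continuously Fréchet differentiable near $0$. Linear symmetries of $C_b(X)$ are smooth.

**Theorem 1.** *Let $S$ be an $L$-symmetry of $\mathcal M$ with $L<5/3$. For every $f\in\mathcal A$ there is a continuous involution $T_f$ of $X_f$ such that*
$$-\theta\le S_f(u)-(1-\theta)\,u\circ T_f\le2\theta\quad\text{for all }u\in C_b(X_f)\text{ with }0\le u\le1.\tag{1}$$
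*Moreover, every $f$ outside a σ-porous subset of $(\mathcal A,d)$ is well-posed and satisfies $Z(f,0)\subset\{x_f,T_f(x_f)\}$ for some $x_f\in X_f$.*

If $S(f)=f\circ T$, we may take $\theta=0$. Then (1) gives $T_f=T$ on $X_f$, and we recover both cases of the theorem of [5].

**Theorem 2.** *Let $S$ be a smooth $L$-symmetry of $\mathcal M$ with $L<3$. Then every $f$ outside a σ-porous subset of $(\mathcal A,d)$ is well-posed and has at most $4/(3-L)$ minimizers.*

The next theorem shows that these constants cannot be improved. In particular, part (a) with $k=3$ shows that Theorem 1 fails for $L=5/3$.

**Theorem 3.** *In each of the following cases there is a linear $L$-symmetry of $C_b(X)$ with the stated property.*

*(a) $X$ is a circle, $k\ge2$ is an integer and $L=3-4/k$. Every $f\in\mathcal A$ has at least $k$ minimizers.*

*(b) $X$ is any noncompact complete metric space and $L=3$. The space $\mathcal A$ is two-dimensional, and no nonconstant $f\in\mathcal A$ has a minimizer.*

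*(c) $L>3$ is arbitrary and $X$ is a suitable complete separable metric space. The space $\mathcal A$ is three-dimensional, and all members of a dense $G_\delta$ subset of $\mathcal A$ are well-posed with a unique minimizer. Nevertheless, Lebesgue almost every $f\in\mathcal A$ has no minimizer. In particular, the ill-posed functions do not form a σ-porous set.*

## 3. Auxiliary Results

We often use the implication
$$\tilde d(f,g)\le\eta\ \Longrightarrow\ Z(g,\delta)\subset Z(f,\delta+2\eta).\tag{2}$$

**Lemma 1.** *Let $\mathcal E\subset\mathcal A$. Suppose that for each $f\in\mathcal E$ there is $c>0$ with the following property: for all sufficiently small $r>0$, some $g\in\mathcal A$ satisfies $\tilde d(f,g)\le r$ and $\tilde d(g,e)>cr$ for all $e\in\mathcal E$. Then $\mathcal E$ is σ-porous.*

**Proof.** Let $\mathcal E_n$ consist of those $f\in\mathcal E$ for which the property holds with $c=1/n$ and all $r\le1/n$. These sets cover $\mathcal E$. We show that each is porous.

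Let $h\in\mathcal A$ and $0<r\le1/n$. If the $d$-ball of radius $r/2$ about $h$ misses $\mathcal E_n$, it is a suitable hole. Otherwise choose $f\in\mathcal E_n$ in this ball, and choose $g$ corresponding to $f$ and $r/4$. If $d(g',g)\le r/(8n)$, then $\tilde d(g',g)\le r/(4n)$, so $g'\notin\mathcal E$. Also $d(g',h)\le r/8+r/4+r/2<r$. □

**Lemma 2.** *Let $N$ be a natural number and $c>0$. Suppose that for each $f\in\mathcal A$, each $\epsilon>0$ and all sufficiently small $r>0$, there is $g\in\mathcal A$ such that $\tilde d(f,g)\le r$ and $Z(g,cr)$ is covered by $N$ sets of diameter at most $\epsilon$. Then the ill-posed members of $\mathcal A$ form a σ-porous set.*

**Proof.** Let $\mathcal A_n$ consist of those $f\in\mathcal A$ for which some $Z(f,\delta)$ with $\delta>0$ is covered by $N$ sets of diameter at most $1/n$. Take $g$ as in the hypothesis, with $\epsilon=1/n$. By (2), every $g'\in\mathcal A$ with $\tilde d(g',g)\le cr/3$ belongs to $\mathcal A_n$. By Lemma 1, $\mathcal A\setminus\mathcal A_n$ is σ-porous.

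Let $f\in\bigcap_n\mathcal A_n$. Then $f$ has at most $N$ minimizers. Every minimizing sequence is totally bounded, so it has a convergent subsequence, whose limit is a minimizer by lower semi-continuity. Thus $Z(f,0)\neq\emptyset$, and each neighborhood of $Z(f,0)$ contains $Z(f,3\delta)$ for small $\delta>0$. Finally, if $\tilde d(f,g)\le\delta$ and $z\in Z(g,\delta)$, then $z\in Z(f,3\delta)$ and $|g(z)-\inf(f)|\le2\delta$. Hence $f$ is well-posed. □

Let $x,y$ be minimizers of $f\in\mathcal A$. We say that $x$ *can be preferred* to $y$ if there are $c>0$ and a neighborhood $V$ of $y$ such that, for all sufficiently small $r>0$, some $u\in C_b(X_f)$ satisfies
$$S_f(u)=u,\qquad\|u\|\le r,\qquad u\ge u(x)+cr\ \text{ on }V\cap X_f.\tag{3}$$

**Lemma 3.** *The well-posed functions $f\in\mathcal A$ having a minimizer which can be preferred to another minimizer form a σ-porous set.*

**Proof.** It suffices to treat, for fixed $k$ and $n$, the set $\mathcal E$ of such functions which have exactly $k$ minimizers, at mutual distances greater than $1/n$.

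Let $f\in\mathcal E$, with $x,y,c,V$ as above. Surround its minimizers by closed balls of a common radius at most $1/(2n)$, so small that the ball about $y$ lies in $V$. These balls cover $Z(f,\delta)$ for some $\delta>0$.

Let $r$ be small, take $u$ as in (3), and suppose that $\tilde d(e,f+u)\le cr/3$. By (2), all minimizers of $e$ lie in $Z(f,\delta)$. None lies in $V$, since on $V$ we have
$$e\ge f(x)+u(x)+2cr/3>e(x).$$
Thus they lie in $k-1$ sets of diameter at most $1/n$, and $e\notin\mathcal E$. Lemma 1 applies with $g=f+u$. □

In the next three lemmas, $K$ is a nonempty compact Hausdorff space and $J:C(K)\to C(K)$ satisfies (S1)–(S3). Put
$$\Delta_g(u)=J(g+u)-J(g).$$
For $c\in\mathbb R$ we have
$$\Delta_{J(g)}(\Delta_g(u))=u,\qquad\Delta_g(u+c)=\Delta_g(u)+c,\qquad\Delta_g(u+v)=\Delta_g(u)+\Delta_{g+u}(v).\tag{4}$$

**Lemma 4.** *If $a,b\in\mathbb R$ and $a\le u\le b$, then*
$$a-\theta(b-a)\le\Delta_g(u)\le b+\theta(b-a).\tag{5}$$
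*If $u\ge0$, then*
$$\max\Delta_g(u)\ge(1-\theta)\max u.\tag{6}$$

**Proof.** For (5), apply the Lipschitz condition to $u-(a+b)/2$. For (6), put $m=\max u$, $v=\Delta_g(u)$ and $t=\max v$. By (5), $-\theta m\le v\le t$. Applying (5) to $u=\Delta_{J(g)}(v)$ gives $m\le t+\theta(t+\theta m)$, which is equivalent to (6). □

**Lemma 5.** *If $L<5/3$, there is a continuous involution $T$ of $K$ such that*
$$\theta(2a-b)\le\Delta_g(u)-(1-\theta)\,u\circ T\le\theta(2b-a)\tag{7}$$
*whenever $g,u\in C(K)$, $a,b\in\mathbb R$ and $a\le u\le b$.*

**Proof.** We have $\theta<1/3$. Let $\Pi(x)$ be the set of continuous $\phi:K\to[0,1]$ with $\phi(x)=1$. A *peak in* an open set $U$ is a continuous $\psi:K\to[0,1]$ which has maximum $1$ and vanishes outside $U$.

For $R\subset K\times K$ write $R[x]=\{y:(x,y)\in R\}$ and $R[B]=\bigcup_{x\in B}R[x]$. Call $R$ *full* if it is closed and every $R[x]$ is nonempty. For $p=(g,m)\in C(K)\times(0,\infty)$ define
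$$D_p(\phi)=m^{-1}\Delta_g(m\phi),\qquad\lambda_p(x,y)=\inf_{\phi\in\Pi(x)}D_p(\phi)(y),\qquad R_p=\{\lambda_p\ge1-2\theta\}.$$
For $q=(g',m')$ the Lipschitz condition gives
$$\sup|\lambda_p-\lambda_q|\le2Lm^{-1}\big(\|g-g'\|+|m-m'|\big).\tag{8}$$

*Step 1. Every $R_p$ is full.*

Suppose that $D_p(\phi)(y)<1-2\theta$ for some $\phi\in\Pi(x)$. Replacing $\phi$ by $\min\{1,(1+\eta)\phi\}$ with small $\eta>0$, we may assume that $\phi=1$ near $x$. Then all pairs near $(x,y)$ lie outside $R_p$. So $R_p$ is closed.

Let $\phi_1,\dots,\phi_n\in\Pi(x)$ and $\phi=\min_i\phi_i$. By (6), $D_p(\phi)(y)\ge1-\theta$ for some $y$. By (4) and (5), $D_p(\phi_i)\ge D_p(\phi)-\theta$. Thus the closed sets $\{D_p(\phi)\ge1-2\theta\}$, $\phi\in\Pi(x)$, have the finite intersection property. Hence $R_p[x]\ne\emptyset$.

*Step 2. For each $p$ and each nonempty open $U\subset K$ the following properties hold:*

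(i) *there is a nonempty open set $W$ such that $R_p[x]\cap W\neq\emptyset$ implies $x\in U$;*

(ii) *there is $x\in K$ such that $\lambda_p(x,y)\le\theta$ for all $y\notin U$.*

We may assume that $U\ne K$. Let $\psi$ be a peak in $U$. Since
$$D_p(1-\psi)=1-m^{-1}\Delta_{g-m\psi}(m\psi),$$
inequality (6) gives $\min D_p(1-\psi)\le\theta<1-2\theta$. The set $W=\{D_p(1-\psi)<1-2\theta\}$ satisfies (i), because $1-\psi\in\Pi(x)$ for $x\notin U$.

For (ii), consider $v_s=\Delta_{J(g)}(s\psi)$, $s\ge0$. Its oscillation is continuous in $s$, vanishes at $s=0$, and is at least $s/L$ by (4) and (5). Choose $s>0$ for which the oscillation equals $m$, and put $a=\min v_s$, $t=\max v_s$. By Lemma 4, $-a\le\theta s$ and $t\ge(1-\theta)s$. Hence $-(1-\theta)a\le\theta t$, that is, $-a\le\theta m$.

Let $x$ maximize $v_s$. Then $\phi=(v_s-a)/m$ belongs to $\Pi(x)$, and outside $U$ we have
$$D_p(\phi)=(s\psi-a)/m\le\theta.$$

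*Step 3. One full relation is contained in all the $R_p$.*

Fix $p_0$. By compactness and Zorn's lemma, $R_{p_0}$ contains a minimal full relation $\Gamma$. By (8), the nonempty set $\Omega=\{p:\Gamma\subset R_p\}$ is closed. We show that it is open.

Let $p\in\Omega$, and let $q$ be so close to $p$ that $\sup|\lambda_p-\lambda_q|<1-3\theta$. Then
$$\lambda_p>\theta\quad\text{on }\Gamma\cup R_q.\tag{9}$$
Suppose that $\Gamma[x_0]\cap R_q[x_0]=\emptyset$ for some $x_0$. By compactness there are an open set $U\ni x_0$ and disjoint open sets $V,V'$ with
$$\Gamma[U]\subset V,\qquad R_q[U]\subset V'.$$
Take $W$ from (i). Shrinking it, we may assume that it misses one of $V,V'$. By (9) and by (ii) applied to $W$, there is $x$ with $\Gamma[x]\cup R_q[x]\subset W$. By (i), $x\in U$. Thus $W$ meets both $V$ and $V'$, a contradiction.

Therefore $\Gamma\cap R_q$ is full, and minimality gives $q\in\Omega$. By connectedness, $\Omega=C(K)\times(0,\infty)$.

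Consequently, for $(x,y)\in\Gamma$, $g\in C(K)$, $m\geq0$ and $0\le u\le m$,
$$u(x)=m\ \Longrightarrow\ \Delta_g(u)(y)\ge(1-2\theta)m,\tag{10}$$
$$u(x)=0\ \Longrightarrow\ \Delta_g(u)(y)\le2\theta m.\tag{11}$$
Here (11) follows from (10) and the identity $\Delta_g(u)+\Delta_{g+u}(m-u)=m$. Also, by (ii), every nonempty open set contains some $\Gamma[x]$. So the compact set $\Gamma[K]$ equals $K$.

*Step 4. The relation $\Gamma$ is symmetric, and each $\Gamma[y]$ has at most two points.*

Let $\psi$ be a peak in a nonempty open set $U$, and let $y$ maximize $v=\Delta_0(\psi)$. Choose $x,z$ with $(x,y),(y,z)\in\Gamma$. Since $v(y)\ge1-\theta>2\theta$, (11) gives $x\in U$.

The function $v+\theta$ is nonnegative and attains its maximum, which is at least $1$, at $y$. By (10),
$$\psi(z)+\theta=\Delta_{J(0)}(v+\theta)(z)\ge1-2\theta>\theta.$$
Hence $z\in U$ too. Let $U$ shrink to an arbitrary point $x_0$. A cluster point $y_0$ of the corresponding points $y$ satisfies $(x_0,y_0),(y_0,x_0)\in\Gamma$. Thus $\Gamma\cap\Gamma^{-1}$ is full, and minimality gives $\Gamma=\Gamma^{-1}$.

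Suppose that $\Gamma[y]$ contains distinct points $x_1,x_2,x_3$. Choose $\phi_i\in\Pi(x_i)$ with sum $1$. Then (4) and (10) give the contradiction
$$1=\Delta_0(\phi_1)(y)+\Delta_{\phi_1}(\phi_2)(y)+\Delta_{\phi_1+\phi_2}(\phi_3)(y)\ge3(1-2\theta)>1.$$

*Step 5. For every $x$ there is $y\in\Gamma[x]$ with $\Gamma[y]=\{x\}$.*

Suppose that this fails for $x$. Then the finite set $F=\Gamma[\Gamma[x]]\setminus\{x\}$ meets $\Gamma[y]$ for every $y\in\Gamma[x]$. We construct $\psi_1,\psi_2,\ldots\in\Pi(x)$ inductively, and put
$$v_j=\Delta_{\psi_1+\dots+\psi_{j-1}}(\psi_j),\qquad B_j=\{v_j\ge2/3\}.$$

Assume that $B_1,\dots,B_{j-1}$ miss $\Gamma[x]$. By symmetry, the compact set
$$F\cup\Gamma[B_1\cup\dots\cup B_{j-1}]$$
does not contain $x$. Choose $\psi_j\in\Pi(x)$ vanishing on it. By (11) and symmetry,
$$v_j\le2\theta<2/3\quad\text{on }\Gamma[x]\cup B_1\cup\dots\cup B_{j-1}.$$
So the construction continues, and the sets $B_j$ are pairwise disjoint. Since $v_j\le1+\theta$ everywhere,
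$$\Delta_0(\psi_1+\dots+\psi_n)=v_1+\dots+v_n\le 2n/3+1.$$
By (6), the maximum of the left-hand side is at least $(1-\theta)n$. This is impossible for large $n$.

*Step 6. Conclusion.*

Given $x$, choose $y$ as in Step 5. Applying Step 5 to $y$ gives $\Gamma[x]=\{y\}$. Hence the closed symmetric relation $\Gamma$ is the graph of a continuous involution $T$.

To prove (7), we may assume by (4) that $a=0$. Fix $y$, put $s=u(T(y))$, and write $u=\min\{u,s\}+(u-s)^+$. Use (4), applying (10) to the first term and (5) to the second. We obtain
$$\Delta_g(u)(y)\ge(1-2\theta)s-\theta(b-s)=(1-\theta)s-\theta b.$$
This is the lower estimate. The upper estimate follows from it, since $\Delta_g(u)=-\Delta_{g+u}(-u)$. □

**Remark 1.** Let $K_1,K_2$ be compact Hausdorff spaces and let $H:C(K_1)\to C(K_2)$ be a bijection commuting with the addition of constants. If $H$ and $H^{-1}$ are $L$-Lipschitz with $L<5/3$, then $K_1$ and $K_2$ are homeomorphic. Indeed, apply Lemma 5 on their disjoint union to $J(u,v)=(H^{-1}(v),H(u))$. Since $\Delta_0(1_{K_1})=1_{K_2}$, inequality (7) forces $T$ to interchange $K_1$ and $K_2$.

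A twisting construction in the spirit of [14] shows that $5/3$ is sharp here too. Let $O(t)$ be the rotation of $\mathbb R^3$ through $2\pi t/3$ about $(1,1,1)$. Each of its rows consists of the numbers
$$\tfrac13\big(1+2\cos(2\pi(t+j)/3)\big),\qquad j=0,1,2.$$
They sum to $1$, are at least $-1/3$, and at most one is negative. So every $O(t)$ has operator norm at most $5/3$ for the maximum norm. The formula $H(u)(t)=O(t)u(t)$ maps the continuous paths $u:[0,1]\to\mathbb R^3$ with $u(1)=u(0)$ onto those with $v(1)=O(1)v(0)$. Since $O(1)$ is a cyclic permutation, these are the spaces of continuous functions on three circles and on one circle, respectively.

**Lemma 6.** *Let $L<5/3$ and $J(0)=0$, and let $T$ be as in Lemma 5. Put $\kappa=\theta/(2-4\theta)$, so that $\kappa<1/2$. Suppose that $s>0$, $w\in C(K)$, $w\circ T=w$ and $0\le w\le s$. Then there is $u\in C(K)$ such that*
$$J(u)=u,\qquad\|u\|\le(1+\kappa)s,$$
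*and $|u-w|\le\kappa s$ at every point where $w$ equals $0$ or $s$.*

**Proof.** By (7), the mapping $Q(g)=J(g)-(1-\theta)\,g\circ T$ is $3\theta$-Lipschitz. Write $h_o=(h-h\circ T)/2$ for the odd part of $h$. The mapping
$$z\mapsto(2-\theta)^{-1}\big(Q(w+z)\big)_o$$
is a contraction of the Banach space $\{z\in C(K):z\circ T=-z\}$. Let $z$ be its fixed point and put $u=w+z$. Then
$$(J(u))_o=-(1-\theta)z+(2-\theta)z=u_o.$$
So $v=J(u)-u$ satisfies $v\circ T=v$. By (S1), $\Delta_u(v)=-v$, and hence
$$(2-\theta)\|v\|=\|Q(u+v)-Q(u)\|\le3\theta\|v\|.$$
Therefore $v=0$ and $J(u)=u$.

Let $k\ge0$ be the least number with $-k\le u\le s+k$. Since $\Delta_0(u)=u$, inequality (7) at a point and at its image under $T$ gives
$$-\theta(s+3k)\le\theta w\pm(2-\theta)z\le\theta(2s+3k).$$
Thus $(2-\theta)|z|\le\theta\big(s+3k+\min\{w,s-w\}\big)$. It follows that
$$|z|\le k'+\min\{w,s-w\},\qquad\text{where }k'=\frac{\theta(s+3k)}{2-\theta}.\tag{12}$$
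Hence $-k'\le u\le s+k'$, so $k\le k'$. This gives $k\le\kappa s$, and then
$$k'\le\frac{\theta(1+3\kappa)s}{2-\theta}=\kappa s.$$
Together with (12), this proves both estimates. □

## 4. Proof of Theorem 1

Let $f\in\mathcal A$ and let $K$ be the Stone–Čech compactification of $X_f$, so that $C_b(X_f)=C(K)$. Apply Lemma 5 to $J=S_f$, obtaining an involution $T$ of $K$.

The points of a metric space are exactly the points of its Stone–Čech compactification which have a countable neighborhood base [15, Chapter 9]. Hence $T(X_f)=X_f$. Let $T_f$ be the restriction of $T$ to $X_f$. Then (1) follows from (7).

Put $c=(1-2\kappa)/2>0$. Let $x\in X_f$, let $r,\eta>0$, and let $U$ be the open ball in $X_f$ with center $x$ and radius $\eta$. Consider the following rescaling of the perturbation used in [5]:
$$w(z)=\frac r2\min\left\{1,\frac{\rho(z,x)}\eta,\frac{\rho(T_f(z),x)}\eta\right\},\qquad z\in X_f.$$
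Its continuous extension to $K$ is $T$-invariant. Lemma 6, with $s=r/2$, provides $u\in C_b(X_f)$ such that
$$S_f(u)=u,\qquad\|u\|\le r,\qquad u\ge u(x)+cr\ \text{ on }X_f\setminus(U\cup T_f(U)).\tag{13}$$

Given $\epsilon,r>0$, choose $x\in Z(f,cr/3)$. Then choose $\eta$ so small that $U$ and $T_f(U)$ have diameter at most $\epsilon$. The function $g=f+u$ belongs to $\mathcal A$, and $\tilde d(f,g)\le r$. Outside $U\cup T_f(U)$ we have
$$g\ge\inf(f)+u(x)+cr\ge g(x)+2cr/3.$$
Thus $Z(g,cr/3)\subset U\cup T_f(U)$. By Lemma 2, the ill-posed members of $\mathcal A$ form a σ-porous set.

Suppose now that $f$ is well-posed and has minimizers $x,y$ with $y\notin\{x,T_f(x)\}$. Choose
$$0<\eta<\min\{\rho(y,x),\rho(T_f(y),x)\}.$$
Then some neighborhood of $y$ misses $U\cup T_f(U)$, and (13) shows that $x$ can be preferred to $y$. By Lemma 3, such functions $f$ form a σ-porous set. This completes the proof of Theorem 1.

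## 5. Proof of Theorem 2

Put $\gamma=(3-L)/4$ and $q=\gamma/20$, and fix an integer $N>4/\gamma$.

Let $f\in\mathcal A$ and let $A$ be the derivative of $S_f$ at $0$. Then $A^2=I$, $A1=1$ and $\|A\|\le L$. The operator $P=(I+A)/2$ projects onto
$$E=\{h\in C_b(X_f):Ah=h\},$$
and satisfies $P1=1$ and $\|P\|\le2$. If $0\le\phi\le1$, then $\|A\phi-1/2\|\le L/2$. Therefore
$$0\le\phi\le1,\quad\phi(x)=1\quad\Longrightarrow\quad(P\phi)(x)\ge\gamma.\tag{14}$$

We use Bochner's linearization [16]. The mapping $\Phi(u)=(u+AS_f(u))/2$ satisfies $\Phi(0)=0$, $\Phi'(0)=I$ and $\Phi\circ S_f=A\circ\Phi$. By the inverse function theorem, for small $h\in E$ the function $u_h=\Phi^{-1}(h)$ is defined, and
$$S_f(u_h)=u_h,\qquad\|u_h-h\|=o(\|h\|).\tag{15}$$

We verify the hypothesis of Lemma 2. Let $\epsilon,r>0$, and put $t_j=rq^j$ and $f_0=f$. Suppose that $j<N$ and that $f_j$ and $x_1,\dots,x_j$ have been defined. If $Z(f_j,t_{j+2})$ is covered by the closed balls of radius $2\epsilon$ about $x_1,\dots,x_j$, stop. Otherwise choose $x_{j+1}\in Z(f_j,t_{j+2})$ outside these balls, and set
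$$\phi_{j+1}=\big(1-\rho(\cdot,x_{j+1})/\epsilon\big)^+\in C_b(X_f),\qquad f_{j+1}=f_j-t_{j+1}P\phi_{j+1}.$$

We claim that the process stops at some $j<N$. Otherwise, take $y\in Z(f_N,t_{N+2})$. For $1\le j\le N$ we have $\tilde d(f_N,f_j)\le4t_{j+1}$, so $y\in Z(f_j,9t_{j+1})$ by (2). Also $x_j\in Z(f_{j-1},t_{j+1})$. Using (14), we obtain
$$t_j(P\phi_j)(y)=f_{j-1}(y)-f_j(y)\ge f_{j-1}(x_j)-f_j(x_j)-10t_{j+1}\ge t_j(\gamma-10q)=t_j\gamma/2.$$
The functions $\phi_j$ have disjoint supports. Hence
$$N\gamma/2\le P(\phi_1+\dots+\phi_N)(y)\le2,$$
contrary to the choice of $N$. This proves the claim.

At the stopping index, $f_j=f+h$ with $h\in E$ and $\|h\|\le4t_1\le r/10$. The set $Z(f+h,rq^{N+1})$ is covered by $N$ sets of diameter at most $4\epsilon$. By (15), for all sufficiently small $r$,
$$\|u_h-h\|\le rq^{N+1}/3.$$
Then $g=f+u_h\in\mathcal A$ satisfies $\tilde d(f,g)\le r$, and by (2) the same sets cover $Z(g,rq^{N+1}/3)$. So Lemma 2 applies.

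By Lemmas 2 and 3, every $f$ outside a σ-porous set is well-posed and has no minimizer which can be preferred to another. Fix such an $f$, with its associated $P$ and $E$, and let $y_1,\dots,y_k$ be its minimizers.

Every $h\in E$ is constant on these points. Indeed, suppose that $h(y_j)>h(y_i)$, and normalize $h$ so that $\|h\|\le1/2$. Then $h\ge h(y_i)+2c$ near $y_j$ for some $c>0$. By (15), for small $r$ the function $u_{rh}$ satisfies (3) with $x=y_i$ and $y=y_j$, a contradiction.

We finish with a counting argument of the kind used for projection constants [17]. Choose nonnegative $\psi_1,\dots,\psi_k\in C_b(X_f)$ with sum $1$ and $\psi_i(y_i)=1$. Since $P\psi_i\in E$, (14) gives
$$1=\sum_{i=1}^k(P\psi_i)(y_1)=\sum_{i=1}^k(P\psi_i)(y_i)\ge k\gamma.$$
Thus $k\le4/(3-L)$. This completes the proof of Theorem 2.

## 6. Proof of Theorem 3

In each case we construct a bounded linear projection $P$ of $C_b(X)$ with $P1=1$ and put $S=2P-I$. Then $S$ is a linear $L$-symmetry whenever $L\ge\|S\|$, and $\mathcal A$ is the range of $P$.

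(a) Let $X=\mathbb R/\mathbb Z$ and
$$(Pf)(x)=\frac1k\sum_{j=0}^{k-1}f(x+j/k).$$
Then
$$\|S\|\le(1-2/k)+2(k-1)/k=3-4/k.$$
The members of $\mathcal A$ have period $1/k$, so each has at least $k$ minimizers.

(b) Since $X$ is not compact, it contains distinct points $a_1,b_1,a_2,b_2,\dots$ which form a closed discrete set. By Tietze's theorem there is a continuous $h:X\to(0,1)$ with $h(a_n)\to0$ and $h(b_n)\to1$. Fix a free ultrafilter $\mathcal U$ on the natural numbers and put
$$Pf=(1-h)\lim_{\mathcal U}f(a_n)+h\lim_{\mathcal U}f(b_n).$$
This is a projection of norm one onto the span of $1$ and $h$, so $\|S\|\le3$. The function $h$ attains neither its infimum nor its supremum. Hence no nonconstant member of $\mathcal A$ has a minimizer.

(c) Let $\Sigma=\{x\in[0,1]^3:x_1+x_2+x_3=1\}$. For $0<\eta<1/27$ put
$$C_\eta=\{x\in\Sigma:\ x_1x_2x_3=\eta\}.$$
This is a compact regular level set of the strictly concave function $\sum_i\log x_i$ in the open triangle. So it is a smooth strictly convex closed curve.

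Let $\mathbb S$ be the unit circle of the plane $\{\xi:\xi_1+\xi_2+\xi_3=0\}$. For $\xi\in\mathbb S$, the function $\langle\xi,\cdot\rangle$ has a unique minimizer $\mu(\xi)$ on $C_\eta$, and $\mu:\mathbb S\to C_\eta$ is a homeomorphism. Choose a dense $G_\delta$ set $D\subset\mathbb S$ of length zero, and put $X=\mu(D)$. Then $X$ is a dense $G_\delta$ subset of $C_\eta$, so its topology is induced by a complete metric $\rho$.

By taking $\eta$ small, we can find $p_1,p_2,p_3\in X$ as close as we wish to the three vertices of $\Sigma$. Since $(L-1)/2>1$, we can arrange that the barycentric coordinates $\ell_i$ with respect to these points satisfy
$$|\ell_1|+|\ell_2|+|\ell_3|\le(L-1)/2\quad\text{on }\Sigma.$$
Put $Pf=\sum_if(p_i)\ell_i$. Then $\|S\|\le2\|P\|+1\le L$, and $\mathcal A$ is the three-dimensional space of affine functions restricted to $X$.

Each nonconstant $f\in\mathcal A$ has a unique representation
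$$f=c+t\langle\xi,\cdot\rangle,\qquad c\in\mathbb R,\quad t>0,\quad\xi\in\mathbb S.$$
Since $X$ is dense in the compact curve $C_\eta$, every minimizing sequence of $f$ converges in $C_\eta$ to $\mu(\xi)$.

If $\xi\in D$, this point belongs to $X$ and the convergence also holds in the metric $\rho$. Then $f$ has a unique minimizer and is well-posed by (2). If $\xi\notin D$, then $f$ has no minimizer.

The first case describes a dense $G_\delta$ subset of $\mathcal A$, and the second a set of full Lebesgue measure. By the Lebesgue density theorem, σ-porous subsets of the finite-dimensional space $\mathcal A$ have measure zero. This completes the proof of Theorem 3.
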